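# On reducing the order of hierarchical interaction models: a square root law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the order of a generalized hierarchical interaction model with $r$-smooth components can be, if the model has to coincide with an arbitrary $p$-smooth function of $d$ variables outside a set of arbitrarily small measure. For $1\le r\le p$ the answer is shown to change abruptly at $p=r^2$. If $p>r^2$, the smallest order is $\lceil rd/p\rceil$ or $\lceil rd/p\rceil+1$, so Vitushkin's entropy bound is essentially attained. If $p<r^2$, the smallest order is $d$: some $p$-smooth function agrees with every superposition of $r$-smooth functions of fewer variables only on a null set. The proof of this obstruction is based on finite configurations in nilpotent groups.

*AMS classification:* Primary 26B40; secondary 62G08, 41A63.

*Key words and phrases:* curse of dimensionality, hierarchical interaction models, nilpotent groups, superpositions, Vitushkin's theorem.

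## 1 Introduction

### 1.1 Curse of dimensionality

In nonparametric regression, the function $m(x)=\mathbf E\{Y\mid X=x\}$ is estimated from $n$ independent copies of an $\mathbb R^d\times\mathbb R$-valued pair $(X,Y)$. The attainable accuracy depends on the smoothness of $m$.

**Definition 1.** Let $p=q+s$ with $q\in\mathbb N_0$ and $0<s\le1$. A function on $\mathbb R^d$ is **$(p,C)$-smooth** if its partial derivatives of order $q$ exist and are Hölder continuous with exponent $s$ and constant $C$. It is **$p$-smooth** if this holds for some $C$.

By Stone (1982), the minimax rate for the squared $L_2$ error under this assumption is $n^{-2p/(2p+d)}$, which is slow for large $d$.

### 1.2 Generalized hierarchical interaction models

Faster rates require structural assumptions. The following one is due to Kohler and Krzyżak (2017).

**Definition 2.** Let $d^*\in\{1,\dots,d\}$.

**a)** A **generalized hierarchical interaction model** (briefly, a **model**) of order $d^*$ and level $0$ is a function $f(a_1^Tx,\dots,a_{d^*}^Tx)$, where $a_1,\dots,a_{d^*}\in\mathbb R^d$.

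**b)** A model of order $d^*$ and level $l+1$ is a function
$$\sum_{k=1}^K g_k\big(f_{1,k}(x),\dots,f_{d^*,k}(x)\big),$$
where $K\in\mathbb N$ and the $f_{j,k}$ are models of order $d^*$ and level $l$.

**c)** A model is **$r$-smooth** if all functions used to build it are $r$-smooth.

Bauer and Kohler (2019) showed that neural network estimates attain the rate $n^{-2r/(2r+d^*)}$ for such models, up to a logarithmic factor and under boundedness and Lipschitz conditions. Related results are in Schmidt-Hieber (2020), Kohler and Langer (2021) and Nagler and Langer (2026).

The approximation theorems of Bauer and Kohler have a special feature: they hold outside a set whose measure, under an arbitrary design distribution, is at most a prescribed $\eta>0$. We grant the same tolerance to the model assumption itself. *If a set of measure $\eta$ may be ignored, how much does the order $d^*$ still restrict a smooth regression function?* The two rates above agree when $r/d^*=p/d$. This suggests that order can be exchanged for smoothness in that proportion.

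### 1.3 Superpositions of smooth functions

Kolmogorov (1957) showed that every continuous function on a cube is a superposition of continuous univariate functions and addition. Fridman (1967) made the inner functions Lipschitz continuous. Schmidt-Hieber (2021) transferred smoothness $p\le1$ to the outer function by using a discontinuous inner function. Song et al. (2025) constructed approximate representations with twice differentiable components.

In the opposite direction, Vitushkin (1954) proved that for $r\ge1$ and
$$p<r\cdot d/d^* \tag{1}$$
some $p$-smooth function of $d$ variables is not a superposition of $r$-smooth functions of $d^*$ variables. Kolmogorov and Tikhomirov (1959) derived this by comparing metric entropies. Stronger statements hold for linear superpositions with fixed inner functions (Vitushkin and Henkin (1967); see Vitushkin (2004) for a survey). For arbitrary superpositions with an unrestricted number of components of a given finite smoothness, we know of no published obstruction beyond (1).

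### 1.4 Main results in this article

We show that there is a second obstruction,
$$p<r^2, \tag{2}$$
which applies to every $d^*<d$. Under either (1) or (2), a suitable $p$-smooth function cannot be represented on any set of positive Lebesgue measure. We also give a construction showing that, apart from boundary cases and at most one additional variable, there is no third obstruction.

Consequently, for large $p$, passing from $d$ to $d-1$ variables reduces the available smoothness from $p$ to $\sqrt p$, and passing on to two variables costs nothing more.

### 1.5 Notation

We write $|A|$ for the Lebesgue measure of $A$, $\|x\|_\infty$ for the maximum norm and $e_1,\dots,e_d$ for the unit vectors. The letter $c$ denotes positive constants which may change from line to line and do not depend on the scale under consideration.

Let $\|g\|_{(r)}$ be the smallest $C$ such that $g$ is $(r,C)$-smooth and its derivatives of all orders less than $r$, including $g$ itself, are bounded by $C$. If this norm is finite, so are those with smaller $r$. For $0<h\le1$,
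$$\|\partial^\beta g\|_\infty\le H h^{-|\beta|}\ \text{ for all }|\beta|\le\lceil r\rceil\quad\Longrightarrow\quad\|g\|_{(r)}\le cHh^{-r}. \tag{3}$$

The lower central series of a group $G$ is $G_1=G$, $G_{n+1}=[G_n,G]$. The group is nilpotent of class at most $n$ if $G_{n+1}$ is trivial. The cyclic group generated by $\gamma$ is $\langle\gamma\rangle$.

### 1.6 Outline

Section 2 states the main result, and Section 3 proves it.

## 2 The smallest order of a smooth model

**Definition 3.** Let $1\le r\le p$. We denote by $d^*_{\min}(d,p,r)$ the smallest $d^*$ with the following property. For every $p$-smooth $m:\mathbb R^d\to\mathbb R$, every probability measure $\nu$ on $[0,1]^d$ and every $\eta>0$, there is an $r$-smooth model $F$ of order $d^*$ and finite level such that
$$\nu\{x:F(x)\ne m(x)\}\le\eta .$$

The choice $F=m$ shows that $d^*_{\min}(d,p,r)\le d$.

**Theorem 1.** *Let $d\ge2$ and $1\le r\le p$.*

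**a)** *If $p<r^2$, then $d^*_{\min}(d,p,r)=d$.*

**b)** *If $p>r^2$, then*
$$\lceil rd/p\rceil\le d^*_{\min}(d,p,r)\le\lceil rd/p\rceil+1 .$$
*The lower bound is attained if $rd/p$ is not an integer and $d\ge rp(p-1)/(p-r^2)$.*

**Corollary 1.** *Let $2\le d^*<d$ and $p\ge\big(\frac{d-1}{d^*-1}\big)^2$. Then*
$$\sup\big\{r\in[1,p]:d^*_{\min}(d,p,r)\le d^*\big\}=\sqrt p .$$

**Remark 1.** Let $d=100$ and $r=2$. For $p=4.1$ the smallest order is $49$ or $50$. For $p=3.9$ it is $100$, whereas (1) only shows that it is at least $52$. In the setting of Hilbert's thirteenth problem, $d=3$ and $d^*=2$, the critical smoothness is $\sqrt p$ for all $p\ge4$, whereas (1) gives the bound $2p/3$.

**Remark 2.** The total variation distance between the laws of $(X,m(X))$ and $(X,F(X))$ equals $\mathbf P\{F(X)\neq m(X)\}$. Hence, for $d^*\ge d^*_{\min}$, no test of the hypothesis "$m$ is an $r$-smooth model of order $d^*$" has power exceeding its level against any $p$-smooth function, even with noiseless data. The smoothness constant of $F$ depends on $\eta$, so no improvement of Stone's rate is implied.

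**Remark 3.** We do not decide the case $p=r^2$, nor which of the two values in b) is correct in the remaining cases.

## 3 Proofs

### 3.1 Outline of the proof of Theorem 1

Let $u_1,\dots,u_J:\mathbb R^d\to\mathbb R^{d^*}$ be the arguments of the components $g_1,\dots,g_J$ of a model. For small $\rho$ we find finitely many points, at mutual distances of order $\rho$, whose images under each $u_j$ form comparatively few clusters of diameter $O(\rho^r)$. On each cluster, $g_j$ is a polynomial up to $O(\rho^{r\cdot r})$. To this accuracy the model therefore has far fewer parameters than there are points. A $p$-smooth function, however, can be changed at each point separately by about $\rho^p$. This leads to (2).

For linear $u_j$, suitable point sets are the sums of progressions familiar from ridge functions (cf. Braess and Pinkus (1993)). For curved level sets they give only clusters of diameter $O(\rho^2)$. To reach $O(\rho^r)$ we use the fact that short flows along the level sets approximately generate a nilpotent group, an idea familiar from Rothschild and Stein (1976).

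Section 3.2 constructs the point sets, and Section 3.3 derives the lower bounds. Section 3.4 gives the matching representation.

### 3.2 Finite configurations with few clusters

The induction in the first lemma is modelled on the PET induction of ergodic theory (Bergelson (1987), Leibman (1998)).

**Lemma 1.** *Let $G$ be a nilpotent group and $\alpha:G\to\mathbb R^d$ a homomorphism. Let $\gamma_1,\dots,\gamma_J\in G$ satisfy $\alpha(\gamma_j)\ne0$. For all $R\in\mathbb N$ and $\Delta>0$ there is a finite nonempty set $S\subseteq G$ such that*

*(i) $\|\alpha(w)-\alpha(w')\|_\infty\ge\Delta$ for all distinct $w,w'\in S$;*

*(ii) $S\cap\langle\gamma_j\rangle w$ has at least $R$ elements for all $w\in S$ and all $j$.*

**Proof.** We use induction on the nilpotency class and, for a fixed class, on $J$. For $J=0$ take $S=\{1\}$.

Let $S'$ satisfy the assertion for $\gamma_1,\dots,\gamma_{J-1}$. Put $\gamma=\gamma_J$ and $\Delta'=\Delta+\operatorname{diam}\alpha(S')$. We claim that some set $T$ satisfies the assertion, with $\Delta'$ in place of $\Delta$, for the family of conjugates
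$$s^{-1}\gamma s\qquad(s\in S').$$

If $G$ is abelian, these conjugates all equal $\gamma$. Then $T=\{\gamma^N,\gamma^{2N},\dots,\gamma^{RN}\}$ works for large $N$.

Otherwise, note that the conjugates lie in the subgroup $H=\langle\gamma\rangle G_2$. The quotient $H/G_3$ is generated by one element and a central subgroup, so it is abelian. Hence $H_2\subseteq G_3$, and inductively $H_n\subseteq G_{n+1}$ for $n\ge2$. Thus $H$ has smaller class than $G$. Since $\alpha(s^{-1}\gamma s)=\alpha(\gamma)\ne0$, the induction hypothesis provides $T$.

Set $S=\{st:s\in S',t\in T\}$. Property (i) follows from $\alpha(st)=\alpha(s)+\alpha(t)$ and the choice of $\Delta'$. Property (ii) follows from
$$S\cap\langle\gamma_j\rangle st\supseteq\big(S'\cap\langle\gamma_j\rangle s\big)t\quad(j<J),\qquad S\cap\langle\gamma\rangle st\supseteq s\big(T\cap\langle s^{-1}\gamma s\rangle t\big).\qquad\square$$

Fix a compactly supported $C^\infty$ function $\chi$ which equals $1$ on $[-1,2]^d$. Let $\Gamma$ be the free group on $\gamma_1,\dots,\gamma_J$, and let $n_j(w)$ be the sum of the exponents of $\gamma_j$ in $w\in\Gamma$. For polynomial vector fields $V_1,\dots,V_J$, let $w\mapsto\Phi_w^\rho$ be the homomorphism from $\Gamma$ to the diffeomorphisms of $\mathbb R^d$ which sends $\gamma_j$ to the flow of $\chi V_j$ at time $\rho$.

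**Lemma 2.** *For fixed $w\in\Gamma$ we have, uniformly in $x$ as $\rho\to0$,*
$$\Phi^\rho_w(x)=x+\rho\sum_{j=1}^Jn_j(w)\,\chi(x)V_j(x)+O(\rho^2),$$
*and the Jacobian determinant of $\Phi_w^\rho$ tends to $1$. If $w\in\Gamma_n$, then $\Phi_w^\rho(x)=x+O(\rho^n)$.*

**Proof.** The map $(\rho,x)\mapsto\Phi_w^\rho(x)$ is smooth. It equals $x$ for $\rho=0$ and for $x$ outside a compact set. The first two assertions therefore follow from the chain rule.

The words with $\Phi_w^\rho(x)=x+O(\rho^n)$ form a subgroup $U_n$, and $U_1=\Gamma$. For $v\in U_n$ and $w\in\Gamma$, write $\Phi_v^\rho=\mathrm{id}+\rho^n\Psi$ and $\Phi_w^\rho=\mathrm{id}+\rho\Psi'$ with $\Psi,\Psi'$ smooth in $(\rho,x)$. Then
$$\Phi_{vw}^\rho-\Phi_{wv}^\rho=\rho^n(\Psi\circ\Phi_w^\rho-\Psi)-\rho(\Psi'\circ\Phi_v^\rho-\Psi')=O(\rho^{n+1}).$$
Evaluating at $(\Phi^\rho_{wv})^{-1}(x)$ shows that $vwv^{-1}w^{-1}\in U_{n+1}$. By induction, $\Gamma_n\subseteq U_n$. $\square$

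**Lemma 3.** *Let $r>1$ and $d^*<d$, and let $u:\mathbb R^d\to\mathbb R^{d^*}$ be $r$-smooth. For almost every $x_0$ there is a polynomial vector field $V$ of degree less than $r$ such that $V(x_0)\ne0$ and*
$$Du(x)V(x)=O\big(\|x-x_0\|_\infty^{r-1}\big)\qquad(x\to x_0).$$

**Proof.** Almost every $x_0$ is a density point of the set $Z$ on which $Du$ has the same rank as at $x_0$. Select rows of $Du$ which at $x_0$ form a basis of the row space. Let $\Pi(x)$ be the orthogonal projection onto the common kernel of these rows at $x$; it is the identity if the rank is zero. Near $x_0$ the map $\Pi$ is $(r-1)$-smooth.

Since $d^*<d$, there is a vector $e$ such that $Y(x)=\Pi(x)e$ does not vanish at $x_0$. Near $x_0$, the function $W=Du\cdot Y$ is $(r-1)$-smooth and vanishes on $Z$. Write
$$W(x)=P(x-x_0)+O\big(\|x-x_0\|_\infty^{r-1}\big)$$
with $\deg P<r-1$. If $P\ne0$, its lowest nonzero homogeneous part forces $W\ne0$ on a truncated open cone with vertex $x_0$. This is impossible at a density point of $Z$, so $P=0$.

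Take for $V$ the Taylor polynomial of $Y$ at $x_0$. It differs from $Y$ by $O(\|x-x_0\|_\infty^{r-1})$. $\square$

**Lemma 4.** *Let $r>1$, $d^*<d$ and $R\in\mathbb N$. Let $u_1,\dots,u_J:\mathbb R^d\to\mathbb R^{d^*}$ be $r$-smooth, and let $A\subseteq[0,1]^d$ satisfy $|A|>0$. Then there are polynomial vector fields $V_1,\dots,V_J$ of degree less than $r$, a finite nonempty set $S\subseteq\Gamma$, partitions $\mathcal P_1,\dots,\mathcal P_J$ of $S$ into blocks of at least $R$ elements, and a constant $C$ with the following property.*

*For every sufficiently small $\rho>0$ there is $x\in[0,1]^d$ such that the points $x_w=\Phi_w^\rho(x)$, $w\in S$, all lie in $A$ and satisfy*
$$\|x_w-x_{w'}\|_\infty\ge2\rho\qquad\text{if }w\ne w', \tag{4}$$
$$\|u_j(x_w)-u_j(x_{w'})\|_\infty\le C\rho^r\qquad\text{if }w,w'\text{ lie in the same block of }\mathcal P_j. \tag{5}$$

**Proof.** Choose a density point $x_0\in(0,1)^d$ of $A$ at which Lemma 3 applies to every $u_j$, and let $V_j$ be the resulting fields. Put $n=\lceil r\rceil\ge2$ and $G=\Gamma/\Gamma_n$. The formula
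$$\alpha(w)=\sum_{j=1}^Jn_j(w)V_j(x_0)$$
defines a homomorphism on $G$ with $\alpha(\gamma_j)\neq0$. Apply Lemma 1 with $\Delta=3$, and let $S$ contain one representative in $\Gamma$ of each element of the resulting set. Let $\mathcal P_j$ be the partition induced by the cosets $\langle\gamma_j\rangle w$ in $G$.

Let $B$ be the ball of radius $\rho$ around $x_0$. By Lemma 2, each $\Phi_w^\rho$ with $w\in S$ maps $B$ into a ball of radius $O(\rho)$ around $x_0$, with Jacobian close to $1$. Hence the set of $x\in B$ with $\Phi_w^\rho(x)\notin A$ has measure $o(\rho^d)$. Since $S$ does not depend on $\rho$, some $x\in B$ has all its images in $A$.

For this $x$ we have $x_w-x_{w'}=\rho(\alpha(w)-\alpha(w'))+O(\rho^2)$, which gives (4).

If $w,w'$ lie in the same block of $\mathcal P_j$, then $w'=v\gamma_j^iw$ with $v\in\Gamma_n$ and $i\in\mathbb Z$. The trajectory of $V_j$ which starts at $x_w$ and runs for time $i\rho$ stays within $O(\rho)$ of $x_0$. By Lemma 3, $u_j$ changes along it by $O(\rho\cdot\rho^{r-1})$. By Lemma 2, its endpoint is within $O(\rho^n)$ of $x_{w'}$. This proves (5). $\square$

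### 3.3 Smooth functions which agree with no model of lower order

**Theorem 2.** *For all $d\ge2$ and $p>0$ there is a $p$-smooth $m:\mathbb R^d\to\mathbb R$ with the following property. Whenever $r\ge1$, $1\le d^*<d$ and*
$$p<r\cdot\max\{r,\ d/d^*\},$$
*every $r$-smooth model $F$ of order $d^*$ and any level satisfies*
$$\big|\{x\in[0,1]^d:F(x)=m(x)\}\big|=0 .$$

We prove this for arbitrary superpositions. Call $F$ a **$(J,C)$-superposition** if $F=v_J$, where
$$u_j(x)=L_j\big(x,v_1(x),\dots,v_{j-1}(x)\big),\qquad v_j(x)=g_j(u_j(x))\qquad(j=1,\dots,J).$$
Here $L_j$ is a linear map into $\mathbb R^{d^*}$ whose entries are bounded by $C$, and $\|g_j\|_{(r)}\le C$.

After its components are cut off outside large compact sets, every $r$-smooth model of order $d^*$ is of this form on $[0,1]^d$, for some $J,C\in\mathbb N$. Since $r\ge1$, the maps $u_j$ are $r$-smooth.

**Proof of Theorem 2.** Let $\psi$ be a $C^\infty$ function which is supported in $(-1,1)^d$ and equals $1$ on $[-1/2,1/2]^d$. Let the $\xi_{k,z}$ be independent and uniformly distributed on $[0,1]$, and set
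$$m(x)=\sum_{k=1}^\infty k^{-2}2^{-kp}\sum_{z\in\mathbb Z^d}\xi_{k,z}\,\psi(2^kx-z).$$
By (3), $\|m\|_{(p)}$ is bounded by a deterministic constant. We show that $m$ has the required property almost surely. It suffices to consider rational $r$, so we may fix $r$ and $d^*$.

Write $\rho=2^{-k}$. Let $x_1,\dots,x_n$ be deterministic points with mutual distances at least $2\rho$ in the maximum norm, and let $z_i$ be a lattice point nearest to $x_i/\rho$. Then $\xi_{k,z_i}$ enters $m(x_i)$ with the factor $k^{-2}\rho^p$, and it does not enter $m(x_{i'})$ for $i'\ne i$. Conditioning on all other coefficients gives, for any $y_1,\dots,y_n\in\mathbb R$ and $\delta>0$,
$$\mathbf P\big\{|m(x_i)-y_i|\le\delta\text{ for all }i\big\}\le(2k^2\delta\rho^{-p})^n. \tag{6}$$

*Case 1: $p<rd/d^*$.* We adapt the classical entropy argument to sets of positive measure. Fix $J,C$ and $b>0$. Put $\delta=\rho^{p'}$ with $p<p'<rd/d^*$.

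On a bounded subset of $\mathbb R^{d^*}$, the functions with $\|g\|_{(r)}\le C$ have a uniform $\delta$-cover of size at most $\exp(c\delta^{-d^*/r})$ (Kolmogorov and Tikhomirov (1959)). The $g_j$ are uniformly Lipschitz, and the $L_j$ have finitely many bounded entries. So the $(J,C)$-superpositions have a uniform $\delta$-cover on $[0,1]^d$ of size at most
$$\exp(c\delta^{-d^*/r})=\exp(o(\rho^{-d})).$$

For a member $F^*$ of this cover, let $A=\{x\in[0,1]^d:|m(x)-F^*(x)|\le\delta\}$. Put $n=\lfloor b(4\rho)^{-d}/2\rfloor$. If $|A|\ge b$, then choosing points successively shows that the $2\rho$-separated tuples in $A^n$ have measure at least $(b/2)^n$. By (6), Fubini's theorem and Markov's inequality,
$$\mathbf P\{|A|\ge b\}\le(4k^2\delta\rho^{-p}/b)^n\le e^{-n}$$
for large $k$. Sum over the cover and let $k\to\infty$. Almost surely, no $(J,C)$-superposition agrees with $m$ on a set of measure at least $b$. A countable union over $J,C,b$ completes this case.

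*Case 2: $rd/d^*\le p<r^2$.* Now $r>1$ and $p>1$, so $m$ is Lipschitz with a deterministic constant.

Fix $J$ and an integer $R$, which is specified below. Fix also $C\in\mathbb N$, a finite nonempty set $S\subseteq\Gamma$ with $n$ elements, and partitions $\mathcal P_1,\dots,\mathcal P_J$ of $S$ into blocks of at least $R$ elements. There are only countably many such data.

Call $(F,V_1,\dots,V_J,x)$ **admissible** at scale $\rho$ if

- $F$ is a $(J,C)$-superposition, given together with its components;
- the $V_j$ are polynomial vector fields of degree less than $r$ with coefficients bounded by $C$;
- $x\in[0,1]^d$, and the points $x_w=\Phi_w^\rho(x)$ satisfy (4) and (5).

Let $\mathcal E_k$ be the event that some admissible tuple at scale $2^{-k}$ satisfies $F(x_w)=m(x_w)$ for all $w\in S$.

Distinguish one element in every block of every $\mathcal P_j$. To an admissible tuple we assign a parameter vector consisting of

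- the point $x$, the coefficients of the $V_j$ and the entries of the $L_j$;
- for each $j$ and each distinguished element $w$ of $\mathcal P_j$, the point $u_j(x_w)$ and all derivatives of $g_j$ of order less than $r$ at this point.

This vector ranges over a bounded set which does not depend on $\rho$. Each partition has at most $n/R$ blocks, and $n\ge R$. So the dimension $N$ of the vector satisfies
$$N\le c_1n/R,$$
where $c_1$ depends only on $J$, $d$ and $r$. We choose $R>c_1r^2/(r^2-p)$.

Put $\delta=\rho^{r^2}$. Consider two admissible tuples whose parameters differ by at most $\delta$, and mark the second one by primes. We claim that
$$\|x_w-x_w'\|_\infty\le c\delta\quad\text{and}\quad|F(x_w)-F'(x_w')|\le c\delta\qquad(w\in S). \tag{7}$$

The first bound holds by Gronwall's inequality. For the second, suppose that $v_i(x_w)-v_i'(x_w')=O(\delta)$ for all $i<j$. Then $u_j(x_w)-u_j'(x_w')=O(\delta)$. Let $w_0$ be the distinguished element of the block of $\mathcal P_j$ containing $w$. By (5) and Taylor's theorem,
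$$v_j(x_w)=\sum_{|\beta|<r}\frac{\partial^\beta g_j(u_j(x_{w_0}))}{\beta!}\big(u_j(x_w)-u_j(x_{w_0})\big)^\beta+O\big((\rho^r)^r\big).$$
The same formula holds for the primed tuple. All quantities in the two sums are bounded and differ by $O(\delta)$. Hence $v_j(x_w)-v_j'(x_w')=O(\delta)$, and (7) follows by induction on $j$.

Cover the parameter range by at most $c\delta^{-N}$ cubes of side $\delta$. In each cube which contains the parameter vector of an admissible tuple, select one such tuple. This selection does not involve $m$.

If $\mathcal E_k$ occurs, then (7) and the Lipschitz continuity of $m$ show that some selected tuple satisfies $|m(x_w')-F'(x_w')|\le c\delta$ for all $w\in S$. By (4) and (6), $\mathcal E_k$ is therefore contained in an event of probability at most
$$c\,\delta^{-N}(k^2\delta\rho^{-p})^n\le c\,k^{2n}\rho^{\,n(r^2-p-c_1r^2/R)}.$$
This tends to zero as $k\to\infty$. So, almost surely, there are no data for which $\mathcal E_k$ occurs for all large $k$.

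Suppose, on the other hand, that some superposition agrees with $m$ on a set $A\subseteq[0,1]^d$ with $|A|>0$. Then Lemma 4, after enlarging $C$, supplies data for which $\mathcal E_k$ occurs for all large $k$. This has probability zero. $\square$

### 3.4 Representation of smooth functions outside a set of small measure

**Theorem 3.** *Let $r\ge1$ and $p>r^2$, and let $d^*\le d$ satisfy*
$$d^*>\frac{rd}{p}\qquad\text{and}\qquad d^*>1+\frac{(r^2-1)(d-1)}{r(p-1)}. \tag{8}$$
*Then there is $K=K(d,d^*,p,r)$ with the following property. For every probability measure $\nu$ on $[0,1]^d$ and every $\eta\in(0,1)$, there are a set $E$ with $\nu(E)\ge1-\eta$ and maps $u_1,\dots,u_K:\mathbb R^d\to\mathbb R^{d^*}$ such that every $p$-smooth $m$ can be written as*
$$m(x)=\sum_{j=1}^Kg_j(u_j(x))\qquad(x\in E)$$
*with $\|g_j\|_{(r)}<\infty$. Each coordinate of $u_j$ is a finite sum of $r$-smooth univariate functions of linear forms. In particular, the right-hand side is an $r$-smooth model of order $d^*$ and level $2$.*

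The proof uses two devices of Bauer and Kohler (2019): shifting a grid away from the mass of $\nu$, and expanding polynomials in powers of linear forms. It combines them with the interleaving of digits (cf. Schmidt-Hieber (2021)), made smooth in the manner of Whitney (1935).

All hypotheses on $p$ and $d^*$ are strict inequalities. So we may increase $r$ slightly and assume $r>1$. Note that (8) implies $d^*\ge2$.

Put $q=\lceil p\rceil-1\ge1$ and
$$\mathcal A=\{1\}\times\{0,\dots,q\}^{d-1},\qquad\Lambda=\mathcal A\cup\{e_1,\dots,e_d\}.$$
For $j\le q$, the powers $(a^Tx)^j$ with $a\in\mathcal A$ span the homogeneous polynomials of degree $j$. Indeed, a functional annihilating them gives a polynomial of degree at most $q$ which vanishes on $\{0,\dots,q\}^{d-1}$. This polynomial, and hence the functional, is zero.

For $\theta\in[0,1/2]$ and $l\in\mathbb N$ define
$$t_a(x)=\theta+\frac{a^Tx}{2qd},\qquad\delta_l=\frac{\eta}{4\,\#\Lambda}\cdot\frac{2^{-l}}{l^2},$$
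$$E=\big\{x\in[0,1]^d:\operatorname{dist}(t_a(x),2^{-l}\mathbb Z)\ge\delta_l\text{ for all }a\in\Lambda,\ l\in\mathbb N\big\}.$$
If $\theta$ is uniformly distributed, a given $x\in[0,1]^d$ lies outside $E$ with probability at most $\#\Lambda\sum_l2^{l+1}\delta_l\le\eta$. We can therefore fix $\theta$ with $\nu(E)\ge1-\eta$.

Let $[t]_l=2^{-l}\lfloor2^lt\rfloor$, and call $\lfloor2^lt\rfloor\bmod2$ the digit of $t$ of level $l$. For $x,x'\in E$ we have $t_a(x)\in(0,1)$ and
$$|t_a(x)-t_a(x')|<\delta_l\quad\Longrightarrow\quad[t_a(x)]_l=[t_a(x')]_l. \tag{9}$$

**Lemma 5.** *Let $0<\varepsilon\le1/2$, $\mu\ge1$, $\kappa\ge0$ and $d_1,d_2\in\mathbb N$, and put $\tau=\max\{r\mu,d_1/d_2\}$. Let $\mathcal K$ be a set of integers which are at least $1/\varepsilon$ and whose successive ratios are at least $1/\varepsilon$. For each $k\in\mathcal K$ let a list of digits of the functions $t_a$ be given. It consists of the first $k$ digits of $d_1$ of these functions and of at most $\kappa\varepsilon k$ further digits of level at most $\mu k$.*

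*Then there are a map $\varphi:\mathbb R^d\to\mathbb R^{d_2}$, with coordinates as in Theorem 3, and numbers*
$$1\ge h_k\ge c\,2^{-(\tau+O(\varepsilon))k}$$
*such that any $x,x'\in E$ with $\|\varphi(x)-\varphi(x')\|_\infty<h_k$ share all digits in the list for $k$. The constant in $O(\varepsilon)$ depends only on upper bounds for $\tau$ and $\kappa$.*

**Proof.** We assign to each listed digit a coordinate of $\varphi$ and a position in $\mathbb N$, treating the lists in increasing order. Let $N'$ be the last position reserved before the list for $k$.

Number the first $d_1k$ digits of this list so that the $i$-th has level $\lceil i/d_1\rceil$. Put it in coordinate $i\bmod d_2$, at position
$$N'+\lceil\tau(i/d_1+1)\rceil .$$
Since $\tau d_2/d_1\ge1$, no position is used twice in one coordinate. Put the further digits in the first coordinate, at the positions following $N'+\lceil\tau(k+1)\rceil$.

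Every digit of level $l$ now has a position $n\ge rl$. The last position reserved for $k$ satisfies
$$N_k\le\sum_{k'\in\mathcal K,\,k'\le k}\big(\tau(k'+1)+1+\kappa\varepsilon k'\big)\le(\tau+O(\varepsilon))k .$$

Mollify the digit function of level $l$ at scale $\delta_l$. This does not change its values at $t_a(x)$ for $x\in E$. By (3), the mollified function has $\|\cdot\|_{(r)}$-norm at most $c\delta_l^{-r}\le c2^nn^{2r}$.

Define each coordinate of $\varphi$ as the sum of the mollified digits assigned to it, with weight $2^{-(1+\varepsilon)n}$ at position $n$. For each $a$, the series of univariate functions belonging to $t_a$ converges in $\|\cdot\|_{(r)}$.

Suppose the digits of $x,x'\in E$ in some coordinate first differ at a position $n\le N_k$. Then the values of this coordinate differ by at least
$$h_k:=\Big(1-\frac1{2^{1+\varepsilon}-1}\Big)2^{-(1+\varepsilon)N_k}.\qquad\square$$

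**Lemma 6.** *Let $u:E\to\mathbb R^{d^*}$ and $0<h\le1$. For each $x\in E$ let $P_x$ be a polynomial of degree at most $q$ with $|P_x(v)|\le H$ whenever $\|v-u(x)\|_\infty<h$. Assume that $P_x=P_{x'}$ whenever $\|u(x)-u(x')\|_\infty<h$. Then there is $g$ such that $\|g\|_{(r)}\le cHh^{-r}$ and $g(u(x))=P_x(u(x))$ for all $x\in E$.*

**Proof.** Set $g_0(v)=P_x(v)$ if $\|v-u(x)\|_\infty<h/2$ for some $x\in E$, and $g_0(v)=0$ otherwise. This is well defined, and $|g_0|\le H$.

Take a fixed $C^\infty$ kernel supported in $[-1/4,1/4]^{d^*}$, with integral one and vanishing moments of orders $1,\dots,q$. Rescale it by $h$, and let $g$ be its convolution with $g_0$. The kernel reproduces $P_x$ at $u(x)$, and (3) gives the norm bound. $\square$

**Proof of Theorem 3.** Put $\lambda_0=(p-1)/(r^2-1)>1$. Then $p-1+\lambda_0=r^2\lambda_0$, and the second condition in (8) says that this number exceeds $r(d-1)/(d^*-1)$. Choose $\lambda\in(1,\lambda_0)$ close to $\lambda_0$. Together with the first condition in (8), we obtain
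$$p-1+\mu>r\max\Big\{r\mu,\frac d{d^*}\Big\}\qquad\text{for all }\mu\in[1,\lambda], \tag{10}$$
$$p-1+\lambda>r\max\Big\{r,\lambda,\frac{d-1}{d^*-1}\Big\}. \tag{11}$$

Let $\varepsilon>0$ be small. Below, the constants in $O(\varepsilon)$ depend only on $d,d^*,p,r,\lambda$. The constants $c$ may also depend on $\varepsilon$, $\eta$ and $m$.

*Step 1: decomposition into scales.* Put $k_i=\lfloor(1+\varepsilon)^i\rfloor$. Partition $E$ into cells of generation $i$ according to the values of $[t_{e_1}]_{k_i},\dots,[t_{e_d}]_{k_i}$. These partitions are nested, and the cells have diameter at most $c2^{-k_i}$.

Choose a point $z$ in each cell, and let $T_i$ be, on that cell, the Taylor polynomial of $m$ of degree $q$ at $z$. Then
$$m=T_{i_0}+\sum_{i>i_0}(T_i-T_{i-1})\qquad\text{on }E .$$
We take $i_0$ sufficiently large, independently of $m$.

On a cell of generation $i$, Taylor's theorem bounds the coefficient of $(x-z)^\beta$ in $T_i-T_{i-1}$ by $c2^{-k_{i-1}(p-|\beta|)}$. Expanding each homogeneous part in powers of the forms $a^T(x-z)$ gives
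$$T_i(x)-T_{i-1}(x)=\sum_{a\in\mathcal A}Q_{i,a,x}(t_a(x)).$$
Here $Q_{i,a,x}$ is a univariate polynomial of degree at most $q$ which depends on $x$ only through its cell.

Fix $a$ and $i>i_0$. Abbreviate $k=k_{i+1}$, $Q=Q_{i,a,x}$ and $t=t_a(x)$. Since $k_{i-1}\ge(1-O(\varepsilon))k$,
$$|Q^{(j)}(v)|\le c\,2^{-(p-j-O(\varepsilon))k}\qquad\text{for }|v-t|\le2^{-k},\ 0\le j\le q. \tag{12}$$

The first entry of $a$ is $1$. So the first $k$ digits of the $d$ functions
$$t_a,\ t_{e_2},\dots,t_{e_d} \tag{13}$$
determine $x$ up to $c2^{-k}$, which is less than $\delta_{k_i}$ for large $i_0$. By (9), these digits determine the cell of $x$, and hence $Q$.

*Step 2: decomposition into blocks of digits.* Put $B=\lceil1/\varepsilon\rceil$ and
$$\mu_b=1+\frac{b(\lambda-1)}B,\qquad l_b=\lfloor\mu_bk\rfloor\qquad(b=0,\dots,B).$$
For $b\ge1$, the number $y_b=[t]_{l_b}-[t]_{l_{b-1}}$ lies in $[0,2^{-l_{b-1}}]$ and depends on at most $\lambda\varepsilon k$ digits of $t$. With $y=(y_1,\dots,y_B)$ we have the identity
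$$Q(t)=\sum_{\beta\in\mathbb N_0^B,\ |\beta|\le q}\frac{Q^{(|\beta|)}([t]_k)}{\beta!}\,y^\beta+\Big(Q(t)-Q([t]_{l_B})\Big). \tag{14}$$

Choose $I\in\mathbb N$ with $(1+\varepsilon)^I\ge2/\varepsilon$. If $i>i_0$ runs through one residue class modulo $I$, the corresponding values of $k$ form a set $\mathcal K$ as in Lemma 5. We group the terms of (14) according to $a$, the residue class of $i$, and their type, which is either a multi-index $\beta$ or the last bracket. There are finitely many groups. We show that the sum of each group has the form $g\circ u$ on $E$.

*Step 3: the terms of type $\beta$.* Let $b$ be the largest index with $\beta_b>0$, and let $b=0$ if $\beta=0$. By (12) and $2^ky_{b'}\le1$ for all $b'$, the term is bounded by
$$H_k=c\,2^{-(p-1+\mu_b-O(\varepsilon))k}.$$
It is determined by the first $k$ digits of the functions (13) and at most $q\lambda\varepsilon k$ further digits of level at most $\mu_bk$.

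Let $u=\varphi$ be the map from Lemma 5 for these lists, with $d_1=d$ and $d_2=d^*$. Lemma 6, applied with constant polynomials, writes the term as $g^{[k]}\circ u$, where
$$\|g^{[k]}\|_{(r)}\le cH_kh_k^{-r}\le c\,2^{-\left(p-1+\mu_b-r\max\{r\mu_b,\,d/d^*\}-O(\varepsilon)\right)k}.$$
By (10), these norms are summable over $k\in\mathcal K$ if $\varepsilon$ is small enough. Set $g=\sum_kg^{[k]}$.

*Step 4: the last bracket.* Let $\varphi$ be the map from Lemma 5 for the first $k$ digits of $t_{e_2},\dots,t_{e_d}$, with $d_1=d-1$, $d_2=d^*-1$ and $\mu=1$. Put
$$u=(t_a,\varphi),\qquad h=\min\{h_k,\delta_{l_B}\},\qquad P_x(v)=Q(v_1)-Q([t]_{l_B}).$$

If $\|u(x)-u(x')\|_\infty<h$, then (9) and Lemma 5 show that $x$ and $x'$ have the same $[t_a]_{l_B}$ and the same first $k$ digits of (13). Hence $P_x=P_{x'}$. By (12),
$$|P_x(v)|\le c\,2^{-(p-1+\lambda-O(\varepsilon))k}\qquad\text{for }\|v-u(x)\|_\infty<h .$$
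Lemma 6 writes the bracket as $g^{[k]}\circ u$, where
$$\|g^{[k]}\|_{(r)}\le c\,2^{-\left(p-1+\lambda-r\max\{r,\,\lambda,\,(d-1)/(d^*-1)\}-O(\varepsilon)\right)k}.$$
By (11), these norms are also summable for small $\varepsilon$. Again set $g=\sum_k g^{[k]}$.

*Step 5: conclusion.* The function $T_{i_0}$ is a sum over $a\in\mathcal A$ of polynomials in $t_a$ whose coefficients depend only on the cell of generation $i_0$. There are finitely many such cells. Let $\varphi:\mathbb R^d\to\mathbb R^{d^*-1}$ encode the cell, by Lemma 5 with a single list. Then Lemma 6 with $u=(t_a,\varphi)$ represents the summand belonging to $a$.

All series converge absolutely, so the regrouping is justified. The maps $u$ do not depend on $m$. The number of summands depends only on $d$, $q$ and $\varepsilon$, and $\varepsilon$ was chosen in terms of $d,d^*,p,r$ alone. $\square$

### 3.5 Proof of Theorem 1 and Corollary 1

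**Proof of Theorem 1.** Let $\nu$ be the uniform distribution. If $p<r^2$, Theorem 2 excludes every $d^*<d$, which proves a). It also excludes every $d^*<rd/p$, which proves the lower bound in b).

Now let $p>r^2$. Then
$$\frac rp-\frac{r^2-1}{r(p-1)}=\frac{p-r^2}{rp(p-1)}>0. \tag{15}$$
Hence $d^*=\lceil rd/p\rceil+1$ satisfies (8). If this number is at most $d$, Theorem 3 gives the upper bound. Otherwise the upper bound is trivial.

If $d\ge rp(p-1)/(p-r^2)$, then (15) gives
$$\frac{rd}p\ge1+\frac{(r^2-1)d}{r(p-1)} .$$
So the first condition in (8) implies the second. If moreover $rd/p$ is not an integer, Theorem 3 applies with $d^*=\lceil rd/p\rceil$. $\square$

**Proof of Corollary 1.** Theorem 1 a) excludes every $r>\sqrt p$. Let $1\le r<\sqrt p$. Since $r-1/r$ is increasing in $r$, the assumption on $p$ gives
$$1+\frac{(r^2-1)(d-1)}{r(p-1)}<1+\frac{d-1}{\sqrt p}\le d^*,\qquad\frac{rd}p<\frac d{\sqrt p}\le\frac{d(d^*-1)}{d-1}\le d^* .$$
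Thus (8) holds, and Theorem 3 applies. $\square$
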